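# Reachability and Strong Components in Evolving Graphs with Random Edge Removals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reachability and strong components are basic primitives in the analysis of directed graphs. They can be maintained cheaply when edges are only added or only removed. Under arbitrary mixed updates, standard conjectures rule out any update time polynomially smaller than the number $n$ of nodes.

We study both problems in the model of Epasto, Lattanzi and Sozio, where each removal deletes a uniformly random edge and an adversary adds new edges without seeing the removals. We give a deterministic algorithm that exactly maintains the strong components, and the nodes reachable from a source, in expected amortized time $\min\{m^{1/2},n^{7/8}\}\cdot m^{o(1)}$. Here $m\ge n$ bounds the number of edges. Random removals therefore break the linear barrier whenever $m$ is polynomial in $n$.

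The exponent $1/2$ is optimal. This holds unconditionally for explicit output, and under the $k$-Cycle Hypothesis even for deciding whether the graph has a cycle. In terms of $n$ alone, we show that explicitly maintaining the edges that lie on cycles requires $n^{4/7-o(1)}$ time per update.

**Categories and Subject Descriptors:** E.1 [Data Structures]: Graphs and networks; G.2.2 [Discrete Mathematics]: Graph Theory

**Keywords:** Reachability; Strong Components; Dynamic Graph; Random Removals

## 1. INTRODUCTION

Many tasks on directed graphs, from following hyperlinks to detecting deadlocks, start by asking which nodes reach which others. The graphs behind these tasks keep gaining and losing edges, and we would like to keep the answers current without searching the whole graph after each change.

In the worst case there is little hope. Under the OMv conjecture, even reachability between two fixed nodes needs $n^{1-o(1)}$ amortized time per update [13]. On sparse graphs this is the cost of starting over. The hard sequences, however, choose their removals very carefully.

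In their work on densest subgraphs, Epasto, Lattanzi and Sozio [10] used a model that takes away this power: additions are adversarial, and removals are uniformly random. For approximate densest subgraphs the restriction turned out to be unnecessary [5, 22]. This leaves a basic question about their model: does it make easier the problems that are hard in the worst case?

We show that it does for reachability and strong components, and we determine by how much as a function of $m$.

- We maintain the strong components, the edges lying on cycles, and the nodes reachable from a source in expected amortized time $\min\{m^{1/2},n^{7/8}\}\cdot m^{o(1)}$ (Theorem 2). As in [10], additions are chosen without seeing the removals. The $n^{7/8}$ bound assumes that each addition creates a new edge. The answers are correct on every update sequence.
- The exponent $1/2$ cannot be improved, unconditionally for explicit output (Theorem 4) and under the $k$-Cycle Hypothesis for a single output bit (Theorem 6).
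- One might expect $n^{1/2}$ to be the true cost at every density. For the explicit set of edges on cycles this is false: $n^{4/7-o(1)}$ is necessary (Theorem 5).

The analysis in [10] rests on the fact that a dense subgraph survives many random removals. A path is destroyed by one, and a long path is hit almost immediately. We prove a different kind of stability. For any two nodes, *in hindsight*, a sequence of $\Theta(m)$ updates splits into few intervals in expectation, on each of which a single path or a single cut remains valid. Our algorithm cannot know these paths and cuts, but for each edge it pays essentially only for their number.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm and its analysis, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2. RELATED WORK

**Dynamic reachability.** Strong components can be maintained in almost linear total time under additions only [8] or removals only [4, 6]. Under mixed updates, algebraic methods give $O(n^{1.407})$ time per update for reachability between two nodes [7] and $O(n^{1.529})$ for strong components [16]. To our knowledge all bounds of this kind, including recent ones [25], are superlinear in $n$. Experiments on single-source reachability appear in [12].

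**Random updates.** Alberts and Henzinger [2] study a model where additions are random too. Average-case and smoothed updates are studied in [14, 18]. In the model of [10], rebuilding a search tree whenever it loses an edge gives $O(n)$ expected amortized time for single-source reachability. We know of no better published bound for that problem, and of none for strong components beyond the worst-case bounds.

**Techniques.** Recursing on time while contracting or discarding decided edges comes from offline algorithms [11, 23]. We carry it out online. Section 4.1 adapts the barrier method of [6] to node splits; similar slacks and an auxiliary star are used for deletions in [24, Appendix D.6]. Square-root bounds on the sensitivity of a network to independent failures go back to Moore and Shannon [19], and we use the decision-tree argument of O'Donnell and Servedio [20]. Our counting of path intersections, and our grid construction, are related to arguments about distance and reachability preservers [1, 9].

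## 3. PROBLEM DEFINITION

**Preliminaries.** The input graph is directed, has $n$ nodes and no loops, and may have parallel edges. We identify a graph with its edge set. An edge is *cyclic* if it lies on a directed cycle. The strong components are the connected components formed by the cyclic edges.

Let $E_t$ be the graph after $t$ updates. For an interval $I$ of times, let
$$L(I)=\bigcap_{t\in I}E_t,\qquad U(I)=\bigcup_{t\in I}E_t .$$
A pair $(x,y)$ is *settled* on $I$ if $x$ reaches $y$ in $L(I)$, or $x$ does not reach $y$ in $U(I)$. This always holds when $I$ is a single time, and it passes to subintervals. Let $\kappa_{xy}(I)$ be the least number of intervals in a partition of $I$ such that $(x,y)$ is settled on each.

**Problem definition.** In the *random removal model* the graph starts empty and undergoes $T$ updates, fixed in advance. An update either adds a specified new edge or removes a uniformly random edge of the current graph, if there is one. The algorithm sees the updates one at a time. We let $m\ge n$ be a fixed upper bound on every $|E_t|$. The expected amortized time is the expected total time divided by $T$. Output sets are stored explicitly, so each change to them is paid for.

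In the model *with repetitions*, an addition may also name an edge used before. It is ignored if that edge is still present.

**Tools.** We use three known deterministic data structures.

FACT 1 [15]. *Connectivity in an undirected graph of size $N$ can be maintained under additions and removals in $O(\log^2N)$ amortized time, with $O(\log N)$ query time.*

With the usual augmentation of its Euler tour trees, this structure also counts the designated nodes in a component and lists them in $O(\log N)$ time each.

FACT 2 [8, Theorem 1.8]. *The strong components of a graph undergoing edge additions can be maintained explicitly in total time $N^{1+o(1)}$, where $N$ is its final size.*

FACT 3 [6, Theorem 5.4], in the form of [17, Theorem 13]. *Consider an undirected graph of size $O(N)$ with capacities $c_e\in[1/Q,Q]$, where $\log Q=\operatorname{polylog}N$. Its nodes carry potentials $\phi(v)$ and values $g(v)\in[-Q,Q]$ that sum to zero. For some $\alpha=N^{o(1)}$ and any $\epsilon>0$, a data structure supports the following.*

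- *Edges can be inserted and deleted, value can be moved between two nodes, and potentials can be read.*
- *It maintains numbers $\hat g\le0<\hat c$ and an implicit node set $C$ with $g(C)=\hat g$, $c(\partial C)\le\hat c$ and $\hat g/\hat c\le\alpha^{-1}\min_X g(X)/c(\partial X)$.*
- *Toggle$(\eta)$, for $0<\eta\le1/\hat c$, adds $\eta$ to $\phi$ on $C$. It returns a set containing every edge $e=\{a,b\}$ for which $c_e(\phi(a)-\phi(b))$ has changed by at least $\epsilon$ since $e$ was inserted or last returned.*

*Operations take $N^{o(1)}$ amortized time, and $k$ toggles return at most $N^{o(1)}k/\epsilon$ edges.*

When a size bound $N$ is unknown, we double a guess as needed and replay the operations.

## 4. ALGORITHMS

We first treat graphs whose nodes split and whose edges disappear. We use this to handle arbitrary updates, at a cost governed by $\kappa$. Finally, we bound $\kappa$ under random removals.

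### 4.1 Warm-up: Removals and Node Splits

Consider a directed graph subject to four operations: adding an isolated node, adding a loop, removing an edge, and *splitting* a node. A split creates a new node and moves to it a listed set of edge ends from the old node. A cycle after a split corresponds to a closed walk before it. Hence an edge that is not cyclic never becomes cyclic.

Let $N\ge4$ bound the total number of nodes, edges and moved edge ends. Set $\beta=1/\log_2N$ and $\epsilon=1/(100\alpha)$. Edges are *live* until they are removed or declared *dead*. Potentials start at zero, and a node created by a split inherits the potential of the old node. The *slack* of a live edge $e=(a,b)$ is
$$d_e=1+\phi(a)-\phi(b).$$

We store the live non-loop edges in the structure of Fact 3. Its $N$ nodes are allocated in advance, and inherited potentials are implemented by additive offsets. Each node is also joined to an extra hub by an auxiliary edge of capacity $1/(2N^2)$.

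INVARIANT 1.

- *No dead edge is cyclic.*
- *Each live non-loop edge has a recorded slack $\bar d_e\in(0,N]$ and capacity $c_e=\bar d_e^{-1-\beta}$, with $c_e|d_e-\bar d_e|\le\epsilon$.*
- *$g=\beta\sum_{e=(a,b)}c_e(\mathbf 1_b-\mathbf 1_a)$, summed over these edges.*

To *refresh* $e$, we take it out of the structure. If $d_e>N$ we declare it dead. Otherwise we set $\bar d_e=d_e$ and put it back. We update $g$ accordingly. A live edge is refreshed whenever a split moves one of its ends. Algorithm 1 is run whenever the cyclic edges are needed.

**Algorithm 1** *Clean*

> **while** $\hat g/\hat c\le-\beta/(2\alpha)$: call Toggle$(\epsilon/\hat c)$ and refresh every returned edge that is not auxiliary.

LEMMA 1. *After Clean, the live edges are exactly the cyclic edges. The total time is $N^{1+o(1)}$.*

PROOF. Since $\bar d_e\le N$ and $N^\beta=2$, we have $c_e\ge1/(2\bar d_e)$. A toggle changes $d_e$ by at most $\epsilon/c_e$. So throughout the toggle, $|d_e-\bar d_e|\le2\epsilon/c_e\le4\epsilon\bar d_e$. Slacks therefore stay positive, and $d_e^{-1-\beta}$ stays within a factor $1\pm10\epsilon$ of $c_e$.

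The slacks around a cycle sum to its length, which is at most $N$. Thus an edge of slack greater than $N$ is not cyclic, and Invariant 1 is preserved.

Suppose that a live edge is not cyclic. Let $X$ be the set of nodes that reach its tail along live edges. No live edge enters $X$, and the live edges leaving $X$ have total capacity $c^+\ge1/(2N)$. Then $g(X)=-\beta c^+$ and $c(\partial X)\le2c^+$, so *Clean* does not stop.

For the running time, let $\Phi=\sum_e d_e^{-\beta}$ over the live edges. An edge contributes $1$ when it is created. Splits preserve slacks, and removals and deaths decrease $\Phi$. A toggle changes $\Phi$ by at most
$$\frac{\epsilon}{\hat c}\bigl(\hat g+10\epsilon\beta\hat c\bigr)\le-\frac{0.4\,\epsilon\beta}{\alpha}.$$
So there are $O(N\alpha/(\epsilon\beta))=N^{1+o(1)}$ toggles, and hence $N^{1+o(1)}$ refreshes. Moreover $\Phi\le N$ gives $d_e\ge N^{-\log_2N}$, so the capacities are in the range allowed by Fact 3. The estimates leave room for rounding all numbers to $\operatorname{polylog}N$ bits. □

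### 4.2 Dynamic Case: Arbitrary Updates

In this subsection we drop updates that change nothing, and treat an edge that is added again as a new edge. If $e=(u,v)$ is present during the interval $J_e$, let $\kappa(e)=\kappa_{vu}(J_e)$.

We divide time into *epochs*. An epoch starting at time $a$ consists of $2^D$ times, where $2^D$ is the least power of two that is at least $\max\{1,|E_a|\}$. Repeated halving divides the epoch into *blocks*. The current time $t$ lies in one block of each level $i=0,\dots,D$. Let $a_i$ be the start of that block, and put $L_i=L([a_i,t])$ and $U_i=U([a_i,t])$. Then
$$L_0\subseteq\dots\subseteq L_D=E_t=U_D\subseteq\dots\subseteq U_0 .$$

An edge of $U_i$ is *open* at level $i$ if its endpoints are strongly connected in $U_i$ but not in $L_i$. Let $O_i$ be the set of these edges. It only grows during a block, and $O_0\supseteq\dots\supseteq O_D=\emptyset$. Put $L_{-1}=\emptyset$ and $O_{-1}=U_{-1}=U_0$.

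LEMMA 2. *Let $L_{i-1}\subseteq H\subseteq U_{i-1}$. Strong connectivity in $H$ is unchanged if we contract the strong components of $L_{i-1}$ and keep only the edges of $H\cap O_{i-1}$.*

PROOF. Each contracted set is strongly connected in $H$. Each discarded edge either lies inside such a set or lies on no cycle of $U_{i-1}$. □

Accordingly, level $i$ *holds* only the edges of $O_{i-1}$. We call the two ends of a held edge its *ports*. Two ports are strongly connected in a graph if their nodes are.

INVARIANT 2. *After each update, for every level $i$:*

- *its ports are grouped into classes by strong connectivity in $L_{i-1}$;*
- *two ports have the same label exactly when they are strongly connected in $L_i$;*
- *it knows which ports are strongly connected in $U_i$, and it stores $O_i$.*

The labels of one level name the classes of the next. Level $-1$ labels each port by its node. Each level keeps three structures.

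*Lower* is the structure of Lemma 1. Its nodes are the classes. Its edges are the held edges of $L_i$, except for some that are known to lie on no cycle of $L_i$.

*Upper* is the structure of Fact 2, with the ports as its nodes.

*Labels* is the structure of Fact 1. Its graph joins each port to a node representing its class, and joins the two ports of each live edge of *Lower*. A label is the name of a component. To split a class, we temporarily join the new class to the old one, move the ports (linking before cutting), and cut the temporary edge. When a component breaks in two, the part with fewer ports gets a new label. We *report* this as a split by listing those ports.

After an update, the levels whose blocks continue run Algorithm 2, in increasing order of $i$.

**Algorithm 2** *Advance*$(i)$

> 1. For each edge $e$ that has just entered $O_{i-1}$:
>    - Put its ports in the classes named by their level $i-1$ labels as they were before step 2 of that level. Create a class if necessary.
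>    - In *Upper*, join each new port by a 2-cycle to an earlier port of its class, if there is one. If $e\in U_i$, add an edge from its tail port to its head port.
>    - If the update is a removal and $e\in L_i$, add $e$ to *Lower* as a loop.
> 2. Apply the splits reported by level $i-1$, restricted to held ports, to *Lower* and *Labels*.
> 3. If the update removes an edge of *Lower*, remove it there. Run *Clean* and update *Labels*.
> 4. Add the newly open edges to $O_i$. Only edges with a port that is new, or has changed component in *Labels* or *Upper*, need testing.

The levels whose blocks start now are then built from scratch, also in increasing order. Each receives all of $O_{i-1}$ as in step 1, using the current labels, except that *Lower* starts with all held edges of $E_t$. It then runs *Clean* and step 4.

To decide whether $e\in E_t$ is cyclic, take the first level $i$ with $e\notin O_i$. We declare $e$ cyclic if its ports have the same label there. This test is repeated whenever any level receives, tests or drops $e$.

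LEMMA 3. *The algorithm maintains Invariant 2 and the set of cyclic edges.*

PROOF. Consider an edge that enters $O_{i-1}$ at time $t>a_i$. If the update is an addition, the edge is either new or was on no cycle of $U_{i-1}$ at time $t-1$. Either way it lies on no cycle of $L_i$ for the rest of the block, so *Lower* may omit it. If the update is a removal, $U_{i-1}$ has not changed. The endpoints were then strongly connected in $L_{i-1}$ at time $t-1$, so the edge is indeed a loop in step 1.

A class created in step 1 had no held edge at time $t-1$. By Lemma 2 it was a strong component of $L_i$ by itself. Hence the labels after step 1 describe $L_i$ at time $t-1$, as the next level requires. After step 3, Lemmas 1 and 2 show that they describe $L_i$ at time $t$. The same lemmas cover a newly built level.

Each 2-cycle added to *Upper* joins ports that were strongly connected at some time in $[a_i,t]$. So ports that are strongly connected in *Upper* are strongly connected in $U_i$. Conversely, the ports of each class are strongly connected in *Upper*, since each is linked to its class on arrival and classes never merge. Lemma 2 with $H=U_i$ then gives the other direction.

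Finally, let $e\in E_t$ be held but not open at level $i$. If its labels agree, its endpoints are strongly connected in $L_i\subseteq E_t$. Otherwise they are not strongly connected even in $U_i\supseteq E_t$. □

THEOREM 1. *On every update sequence, the algorithm maintains the cyclic edges in total time $m^{o(1)}\sum_e\kappa(e)$.*

PROOF. Let $N_I=O(m)$ be the number of edges ever held during block $I$. Consider $\sum_C|C|\log_2|C|$, where $C$ ranges over the sets of ports sharing a label. A new port increases this sum by $O(\log m)$. A reported split decreases it by at least the number of listed ports. So the block lists $O(N_I\log m)$ ports in total, and this bounds the splitting work of its children.

By Lemma 1 and Facts 1 and 2, the total time is therefore $m^{o(1)}(T+\sum_IN_I)$. Epochs contribute $O(T)$ to the sum, and $T\le2\sum_e\kappa(e)$. For any other block, $N_I$ is at most the number of edges open at the end of its parent.

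Fix an edge $e$ and an optimal partition of $J_e$. It has at most $\kappa(e)+1$ boundaries, counting its two ends. If $e$ is open at the end of a block, that block meets $J_e$ but is not contained in one part. It therefore straddles a boundary. Each boundary is straddled by $O(\log m)$ blocks, so $e$ contributes $O(\kappa(e)\log m)$ to the sum. □

### 4.3 Dynamic Case: Random Removals

We can now state our main result.

THEOREM 2. *In the random removal model, a deterministic algorithm maintains the cyclic edges and the nodes reachable from a given source in expected amortized time*
$$\min\{m^{1/2},\,n^{7/8}\}\cdot m^{o(1)}.$$
*It tests whether two nodes are strongly connected in $O(\log m)$ time. The explicit transitive closure can be maintained at $n$ times this update cost. With repetitions, the same holds with update time $m^{1/2+o(1)}$.*

The proof combines Theorem 1 with the following stability theorem.

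THEOREM 3. *Start from any graph $E_0$ with $\mu\ge20$ edges, and apply a fixed sequence of $\ell\le\mu/20$ additions and random removals. For all nodes $x,y$,*
$$\mathbb E\,\kappa_{xy}([0,\ell])=O(\mu^{1/2}\log^2\mu),$$
*even with repetitions. Without repetitions, this expectation is also $O(n^{7/8}\log^2\mu)$.*

PROOF OF THEOREM 2. Divide time into periods that share their endpoints. A period starting with $\mu$ edges lasts $\max\{1,\lfloor\mu/20\rfloor\}$ updates, or until time $T$. The values $\mu+1$ sum to $O(T)$.

Condition on the history before a period. The edges that can appear in it form a fixed set of size at most $2\mu+1$, and at most that many lifetimes meet it. The lifetimes of an edge $(u,v)$ contribute at most their number plus $\kappa_{vu}$ of the period. The latter is at most $2$ if $\mu<20$, and is bounded by Theorem 3 otherwise. Summing over the periods gives
$$\mathbb E\sum_e\kappa(e)=O\bigl(T\min\{m^{1/2},n^{7/8}\}\log^2m\bigr),$$
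with $m^{1/2}$ in place of the minimum if repetitions are allowed. Now apply Theorem 1. Queries are answered by Fact 1 on the cyclic edges.

For a source $s$, give each edge $e=(u,v)$ with $v\ne s$ a companion edge $(v,s)$. The companion is added just before $e$ and removed just after it. Companions do not change what $s$ reaches, and a node $v\neq s$ is reachable exactly when a companion leaving it is cyclic.

While $e$ is present, $v$ reaches $u$ in the enlarged graph exactly when $v$ or $s$ reaches $u$ along original edges. The same holds in $L(I)$ and $U(I)$ for intervals $I$ within the lifetime of $e$. So the $\kappa$ values of $e$ and its companion sum to at most
$$\kappa_{vu}(J_e)+\kappa_{su}(J_e)+\kappa_{sv}(J_e)+2,$$
measured in the original sequence. The preceding argument bounds each term. For the transitive closure, run one copy for each source. □

### Proof of Theorem 3

Fix $x$ and $y$. An edge $e\in H$ is *pivotal* in $H$ if $x$ reaches $y$ in $H$ but not in $H-e$. Pivotal edges lie on every path from $x$ to $y$, so there are fewer than $n$ of them. We bound their expected number under random removals, and then bound $\kappa$ in terms of that number.

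Monotonicity alone cannot suffice, because the adversary controls the number of edges exactly. If additions and removals alternate, the property "more than $\mu$ edges" changes at every update. What helps for reachability is that a pivotal edge can be detected from one of its two sides while leaving many edges unexamined. To such a search, the removals look nearly independent.

LEMMA 4. *Let $S$ be a set of $\sigma$ edges, let $B\subseteq A\subseteq S$, and let $F$ be an edge set disjoint from $A$. Let $Z$ be a uniformly random $k$-subset of $S$, where $k\le\sigma/10$. The expected number of edges of $B$ that are pivotal in $H=F\cup(A\setminus Z)$ is*
$$O\Bigl(\sqrt{\min\{|B|,n\}\cdot\sigma/(k+1)}\Bigr).$$

PROOF. The case $k=0$ is immediate, so let $k\ge1$.

*Choosing a side.* Let $f^+(H)=1$ if the set reachable from $x$ contains $y$, or contains the tails of more than $0.6\sigma$ edges of $A$. Otherwise let $f^+(H)=0$. Define $f^-$ symmetrically, using the set that reaches $y$ and the heads of edges. Both functions are monotone. Let $X_e^\pm$ be the event that $e\in H$, $f^\pm(H)=1$ and $f^\pm(H-e)=0$.

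Suppose $e$ is pivotal. In $H-e$, let $R^+$ be the set reachable from $x$ and $R^-$ the set that reaches $y$. An edge of $A$ with tail in $R^+$ and head in $R^-$ must belong to $Z\cup\{e\}$. So the two edge counts sum to at most $\sigma+k+1\le1.2\sigma$, and $X_e^+$ or $X_e^-$ occurs. By symmetry it suffices to bound $\sum_{e\in B}\Pr[X_e^+]$.

To evaluate $f^+$, grow a set $R$ from $\{x\}$. Repeatedly examine an unexamined edge of $F\cup A$ leaving $R$, and add its head to $R$ if the edge is present. Stop when $R$ contains $y$, when it contains the tails of more than $0.6\sigma$ edges of $A$, or when no edge is left to examine. This search examines at most $0.6\sigma$ edges of $A$, and finds fewer than $n$ of them present. If it examines $e$ only when it has no other choice, it also decides $X_e^+$.

*Passing to independent removals.* Let $\Pr_p$ put each edge of $S$ in $Z$ independently with probability $p=k/\sigma$. Our distribution is $\Pr_p$ conditioned on $|Z|=k$. Consider a run of the search that examines $q\le0.6\sigma$ edges of $A$ and finds $z$ missing. Conditioning multiplies its probability by
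$$\frac{\Pr[\mathrm{Bin}(\sigma-q,p)=k-z]}{\Pr[\mathrm{Bin}(\sigma,p)=k]}.$$
By Stirling's formula the numerator is $O(k^{-1/2})$ and the denominator is $\Omega(k^{-1/2})$. Hence $\Pr[X_e^+]=O(\Pr_p[X_e^+])$.

*Independent removals.* We follow [20]. Let $\xi_e$ indicate that $e$ is present, and let $\zeta_e=\xi_e-(1-p)$. Monotonicity gives $\mathbb E_p[f^+\zeta_e]=p\Pr_p[X_e^+]$. Fix one search rule, let $Q_e$ indicate that it examines $e$, and put $Y=\sum_{e\in B}Q_e\zeta_e$.

An unexamined edge is independent of the run, so $\mathbb E_p[f^+\zeta_e]=\mathbb E_p[f^+Q_e\zeta_e]$. In order of examination, the terms of $Y$ are martingale differences. Thus
$$\mathbb E_pY^2=p(1-p)\sum_{e\in B}\mathbb E_pQ_e=p\,\mathbb E_p\sum_{e\in B}Q_e\xi_e\le p\min\{|B|,n\}.$$
By Cauchy–Schwarz, $\sum_{e\in B}\Pr_p[X_e^+]=\mathbb E_p[f^+Y]/p\le\sqrt{\min\{|B|,n\}/p}$. □

For a power of two $\tau$, the *windows of scale $\tau$* are the intervals $[i\tau,\min\{(i+1)\tau,\ell\}]$ with $0\le i\tau<\ell$. Start from $[0,\ell]$ and recursively divide each unsettled window into windows of the next smaller scale. Divide an unsettled window of scale $1$ into its two times. This shows that $\kappa_{xy}([0,\ell])$ is at most one plus the number of unsettled windows over $O(\log\mu)$ scales.

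Fix a scale $\tau$. Let $N(t,b]$ be the set of edges named by the additions among updates $t+1,\dots,b$. For $t$ in a window $[a,b]$, define
$$H_t^-=L([a,t]),\qquad H_t^+=E_t\cup N(t,b].$$
Call $t$ a *removal time* if update $t+1$ is a removal. Each removal time lies in $[a,b)$ for exactly one window. Let $P_t^-$ be the pivotal edges of $H_t^-$, and let $P_t^+$ be the pivotal edges of $H_t^+$ outside $N(t,b]$. Both are subsets of $E_t$. All sums over $t$ below range over removal times.

LEMMA 5. *The expected number of unsettled windows of scale $\tau$ is at most $1+\frac2\mu\sum_t\mathbb E\bigl(|P_t^-|+|P_t^+|\bigr)$.*

PROOF. Let $f$ indicate that $x$ reaches $y$. The indicator that $I=[a,b]$ is unsettled is
$$f(U(I))-f(L(I))=[f(U(I))-f(E_b)]+[f(E_b)-f(E_a)]+[f(E_a)-f(L(I))].$$
Over all windows, the middle terms telescope to at most $1$. As $t$ goes from $a$ to $b$, the graph $H_t^+$ shrinks from $U(I)$ to $E_b$, and $H_t^-$ shrinks from $E_a$ to $L(I)$. The value $f(H_t^\pm)$ drops only when an edge of $P_t^\pm$ is removed. Given the history, this has probability $|P_t^\pm|/|E_t|\le2|P_t^\pm|/\mu$. □

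From now on fix one sign and omit it. The *age* of an edge at time $t$ is the number of removals since the last addition naming it, or since time $0$ if there was none. Ages are not random. For a power of two $\gamma$, let $B_{t,\gamma}$ be the edges of $E_0\cup N(0,t]$ with age in $[\gamma,2\gamma)$.

LEMMA 6. $\mathbb E|P_t\cap B_{t,\gamma}|=O\bigl(\sqrt{\min\{|B_{t,\gamma}|,n\}\,\mu/\gamma}\bigr)$.

PROOF. Assume $B_{t,\gamma}\neq\emptyset$. Let $w$ be the time just before the $\gamma$-th most recent removal, and let $S=E_w\setminus N(w,t]$. Then $B_{t,\gamma}\cap E_t\subseteq S$. At every time in $[w,t]$, at most $1.05\mu$ edges are present, and at least $0.95\mu$ of them are in $S$.

Condition on the history up to $w$, on which of the $\gamma$ removals hit $S$, and on the edges taken by the other removals. The process after $w$ is invariant under permutations of $S$ until time $t$. So the set $Z$ removed from $S$ is uniform among the subsets of its size $k$, and $k\le\mu/20\le|S|/10$.

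The graph $H_t$ now has the form $F\cup(A\setminus Z)$, with $F$ and $A$ fixed and disjoint. For $H_t^+$, take $A=S\setminus N(t,b]$. For $H_t^-$, take $A=S$ if $w\le a$, and $A=S\cap L([a,w])$ otherwise. In each case $P_t\cap S\subseteq A$, so Lemma 4 applies with $B=B_{t,\gamma}\cap A$.

It remains to average over $k$. Each removal hits $S$ with conditional probability at least $1/2$, so $k$ dominates $\mathrm{Bin}(\gamma,1/2)$. Hence $\mathbb E[1/(k+1)]\le2/\gamma$, and Jensen's inequality finishes the proof. □

This gives the first bound. Each initial edge and each addition contributes to $B_{t,\gamma}$ at no more than $\gamma$ removal times, and has age $0$ at no more than one. So $\sum_t|B_{t,\gamma}|\le2\mu\gamma$, and by Cauchy–Schwarz,
$$\sum_t\mathbb E|P_t|\le2\mu+\sum_\gamma O\Bigl(\sqrt{\mu\cdot2\mu\gamma\cdot\mu/\gamma}\Bigr)=O(\mu^{3/2}\log\mu).$$
Lemma 5, summed over the scales, yields $\mathbb E\kappa_{xy}([0,\ell])=O(\mu^{1/2}\log^2\mu)$.

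For the second bound, assume that there are no repetitions. We may also assume $\mu\ge n^{7/4}$, since otherwise the first bound suffices. Put $h=\lceil\mu n^{-3/4}\rceil$, and call an edge *young* if its age is less than $h$. Lemma 6 is weak for young edges. We show instead that the adversary cannot keep many of them pivotal, because the remains of earlier paths bypass them.

LEMMA 7. *If $\tau\le h$, the expected number of young edges in $P_t$, summed over $t$, is $O(\mu n^{7/8})$.*

PROOF. Let $r=\lceil n^{1/8}\rceil$. Number the removal times consecutively. Partition them into groups of at most $r$ times, with consecutive members $2h$ apart in this numbering. We need at most $\ell/r+2h=O(\mu/r)$ groups. It suffices to show that a group $t_1<\dots<t_k$ contributes $O(n)$ in expectation.

Without repetitions, $H_t$ consists of the edges that have appeared by some time $c(t)$ and have not been removed by time $t$. Here $c(t)$ is an end of the window, so it is nondecreasing and at most $t+h$. For $i<j$, an edge that is young at $t_j$ was added after time $t_i+h$. It therefore does not belong to $H_{t_i}$.

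Whenever $x$ reaches $y$ in $H_{t_i}$, choose a simple path $\pi_i$ from $x$ to $y$ by a fixed rule. *Mark* on it the heads of the young edges of $P_{t_i}$. Cut $\pi_i$ into *segments* by deleting the edges removed between $t_i$ and $t_k$. These segments are contained in $H_{t_j}$ for all $j\ge i$.

At most $2hr$ removals are involved, and each hits $\pi_i$ with probability at most $2n/\mu$. So the total number $M$ of segments in the group satisfies
$$\mathbb EM\le r(1+4hrn/\mu)=O(\sqrt n).$$
We claim that there are at most $2n+M\sqrt n$ marks, which proves the lemma.

Insert the segments one at a time, in order of $i$, into a graph $J$ with $n$ nodes and initially no edges. Suppose a segment of $\pi_j$ is about to be inserted, and it has marks $u$ and $w$ in this order. Let $e$ be its young pivotal edge entering $w$. Then $J\subseteq H_{t_j}-e$. A path from $u$ to $w$ in $J$ would let $\pi_j$ bypass $e$, so there is no such path.

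In particular, the marks of the segment lie in distinct strong components of $J$. Insert the segment, keep one of its marks in each resulting strong component that has one, and discard the others. The number discarded is at most the decrease in the number of strong components. So at most $n$ marks are discarded overall.

Two kept marks $u,w$ of a segment cannot both lie on an earlier segment. The order $u,w$ was excluded above, and the order $w,u$ would make them strongly connected. Thus any two segments share at most one kept mark. If node $v$ is kept on $k_v$ segments, then $\sum_vk_v(k_v-1)\le M^2$. By Cauchy–Schwarz, $\sum_vk_v\le n+M\sqrt n$. □

By Lemma 6, the expected number of edges in $P_t$ that are not young is
$$\sum_{\gamma>h/2}O\bigl(\sqrt{n\mu/\gamma}\bigr)=O(n^{7/8}).$$
So by Lemmas 5 and 7, each scale $\tau\le h$ has $O(n^{7/8})$ unsettled windows in expectation. A scale $\tau>h$ has only $O(n^{3/4})$ windows. Summing over the scales completes the proof of Theorem 3. □

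## 5. LOWER BOUNDS

The assumption that additions ignore the removals is necessary. An adversary who sees them can keep repairing a single cycle of length $m$, changing $\Omega(m)$ cyclic edges with each update.

All sequences below are in the random removal model without repetitions. We repeatedly use one estimate: if at most $m$ edges are present, then $j$ given edges all survive $z$ removals with probability at most $e^{-jz/m}$.

### 5.1 Explicit Output

THEOREM 4. *There are arbitrarily large instances with $n,T=\Theta(m)$ on which the set of nodes reachable from a source undergoes $\Omega(\sqrt m)$ expected changes per update. The same holds for the set of cyclic edges. For the transitive closure the bound is $\Omega(n\sqrt m)$.*

PROOF. Take nodes $s,v$ and node sets $A,A'$ of size $k^2$. Add the edges from $v$ to $A$ and from $A'$ to $s$. Then perform $\lfloor k/32\rfloor$ rounds. Each round adds a path of $k$ edges from $s$ to $v$ through new nodes, and then makes $8k$ removals.

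There are always at most $3k^2$ edges. So at the end of a round, some path is intact with probability at most $\sum_{i\ge1}e^{-8i/3}<1/10$. At most $k^2/4$ edges are ever removed. Hence in each round, with probability at least $9/10$, $\Omega(k^2)$ nodes of $A$ stop being reachable from $s$, and $\Omega(k^4)$ pairs in $A'\times A$ leave the transitive closure. There are $O(k^2)$ updates in total. For cyclic edges, identify $A'$ with $A$. □

This construction spends new nodes on every path. The next one reuses nodes, arranging the paths so that old edges offer no lasting bypass.

THEOREM 5. *There are arbitrarily large instances on simple graphs with $m=n^{8/7-o(1)}$ on which the set of cyclic edges undergoes $m^{1/2-o(1)}=n^{4/7-o(1)}$ expected changes per update.*

PROOF. For a large integer $d$, let $W=d^3$, $K=d^4$ and $\lambda=\lceil\ln d\rceil$. Take $4000d^2\lambda^2$ disjoint grids, each with nodes $(x,z)$ for $0\le x\le d^2$ and $1\le z\le2W$.

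There are $d$ phases of $W$ rounds each. Round $j$ of phase $i$ adds a *wire*, which is a path from $s$ to $v$ crossing the grids in order. In each grid it visits the nodes $(x,\,W+1-j+ix)$ for $x=0,\dots,d^2$. Before, between and after the grids it uses *gates*, which are paths of $800d\lambda$ edges through new nodes. All wires have the same length $\Lambda=\Theta(K\lambda^2)$, with $\Lambda\ge4000K\lambda^2$.

Before the first phase, take node sets $A,A'$ of size $\lceil\sqrt{K\Lambda}\rceil$. Add all edges from $v$ to $A$, from $A$ to $A'$, and from $A'$ to $s$. Let $P$ be their number, so that $m=2P$ bounds the number of edges. A *batch* consists of $\lfloor P/(16K)\rfloor\ge m/(40K)$ removals. We perform one batch after each round and $W$ more after each phase. This makes at most $P/8$ removals in total. We have $n=\Theta(d^7\lambda^3)$, $m=\Theta(d^8\lambda^2)$ and $T=O(m)$.

For $1\le g\le W$, let $\ell_g=\lceil800K\lambda/g\rceil$. A stretch of $\ell_g$ consecutive edges of a wire survives its first $g$ batches with probability at most $d^{-20}$. By a union bound, with probability $1-o(1)$ no such stretch survives. Assume this event. In particular, all gates from earlier phases are broken.

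Suppose a simple path leads from $s$ to $v$ after the batch of round $j$ in phase $i$. The union of the wires is layered, so the path has $\Lambda$ edges. It uses only gates of the current phase. Give grid node $(x,z)$ the rank $W+1+ix-z$, and give the gates of the current phase's wire $j'$ the rank $j'$. Edges of the current phase preserve rank, while older grid edges increase it.

The rank along the path therefore never decreases, and it stays in $\{1,\dots,j\}$. So the path uses fewer than $W$ older edges, and at most one stretch of each current wire. Wire $j-g+1$ has undergone $g$ batches. The length of the path is thus at most
$$W+\sum_{g\le W}\ell_g\le2W+800K\lambda(1+3\lambda)<\Lambda,$$
a contradiction.

Hence in each of the $K$ rounds, $v$ becomes reachable from $s$ and then unreachable. By symmetry, each of the $P$ initial edges is ever removed with probability at most $1/8$. So in expectation at least $5/8$ of the paths $v\to a\to a'\to s$ survive to the end. The middle edge of each such path changes status in every round. This gives $\Omega(Km)$ expected changes. □

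### 5.2 A Single Output Bit

The $k$-Cycle Hypothesis [21, Hypothesis 1.2] states that for every $\epsilon>0$ there is a $k$ such that $k$-cycles in graphs with $M$ edges cannot be detected in time $O(M^{2-\epsilon})$. We use it for directed graphs and randomized algorithms.

THEOREM 6. *Assume the $k$-Cycle Hypothesis, and let $0<\epsilon\le1/2$. No algorithm maintains whether the graph has a cycle in expected total time $O((n+T)m^{1/2-\epsilon})$ in the random removal model. The same holds for reachability between two fixed nodes.*

PROOF. Given a graph with $M$ edges, color its nodes randomly with $0,\dots,k-1$ as in [3]. Keep the edges that increase the color by one modulo $k$. Split each node $x$ of color $0$ into a source $x$ and a sink $x'$. The result is acyclic, and we pad it with isolated edges until it has $M$ edges. If the input has a $k$-cycle, then with probability at least $k^{-k}$ some $x$ reaches $x'$. Otherwise none does.

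Let $q=\lceil\sqrt M\rceil$, and let $c=\Theta(\log M)$ be a sufficiently large multiple of $16$. One run of the dynamic algorithm tests $q$ nodes. It first adds $c$ copies of every edge. For each tested node $x$, it then adds a path of $cq$ edges from $x'$ to $x$ through new nodes, reads the answer, and makes $cq/16$ random removals. For reachability from $s$ to $v$, it instead adds two such paths, from $s$ to $x$ and from $x'$ to $v$.

A run makes at most $cM/4$ removals, during which there are between $3cM/4$ and $9cM$ edges. So an edge loses all its copies with probability at most $3^{-c}$. An added path survives until the next test with probability at most $e^{-c/144}$. With high probability neither ever happens, and each answer tells whether $x$ reaches $x'$.

There are $O(\sqrt M)$ runs, each with $n,m,T=O(M\log M)$. Thus for every fixed $k$ we detect $k$-cycles in expected time $M^{2-\epsilon}\operatorname{polylog}M$, contradicting the hypothesis. □

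## 6. CONCLUSIONS AND FUTURE WORK

With uniformly random removals and additions fixed in advance, single-source reachability and strong components can be maintained in $m^{1/2+o(1)}$ expected amortized time. The exponent is optimal for explicit output, and conditionally for a single bit. Without repetitions, and with $m$ polynomial in $n$, the cost is also at most $n^{7/8+o(1)}$.

We have not determined the best exponent in terms of $n$. For explicit cyclic edges it lies between $4/7$ and $7/8$. Our algorithm does not report paths, and it inherits large subpolynomial factors from Facts 2 and 3. A practical algorithm with similar guarantees, and an extension to approximate distances, remain open.
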